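# A short proof of strong convergence for a self-adaptive algorithm for variational inequalities over the solution set of a split variational inequality and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** T. V. Anh proved the strong convergence of a self-adaptive algorithm for a strongly monotone, Lipschitz variational inequality over the nonempty solution set of a split problem in Hilbert spaces. The split problem involves a pseudomonotone Lipschitz mapping with a weak semicontinuity property and a demicontractive mapping that is demi-closed at zero. We give a short proof of this theorem under the same hypotheses. One inequality and one weak compactness argument show that every sufficiently late iteration either ends close to the solution or reduces the squared error by a fixed multiple of the step size. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no distinction between monotone and non-monotone errors.

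*Key words and phrases:* Variational inequality, split problem, Tseng's method, hybrid steepest descent, strong convergence.

*2020 Mathematics Subject Classification:* 47J25, 49J40, 90C33.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ be nonempty, closed and convex. Given $F:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$, write $\mathrm{Fix}(T)$ for the set of fixed points of $T$ and put

$$\mathrm{Sol}(C,F)=\{p\in C:\langle F(p),q-p\rangle\ge0\ \ \forall q\in C\}.$$

The split variational inequality and fixed point problem asks for a point of

$$\Omega=\{p\in \mathrm{Sol}(C,F):A(p)\in\mathrm{Fix}(T)\}.$$

When $F=0$ and $T$ is a metric projection, this is the split feasibility problem of Censor and Elfving [5]. Hai, Van and Anh [6] used a strongly monotone mapping $S:\mathcal H_1\to\mathcal H_1$ to single out one point of $\Omega$:

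$$\text{Find }x^*\in\Omega\text{ such that }\langle S(x^*),x-x^*\rangle\ge0\ \ \forall x\in\Omega.\tag{1.1}$$

Anh [1] proposed an algorithm for (1.1) that uses neither $\|A\|$ nor any Lipschitz or strong monotonicity constant. Each iteration consists of a split step with an adaptive step size (cf. [9]), a step of Tseng's method [13] and a hybrid steepest descent step [16]. The main theorem of [1] states that the iterates converge strongly to $x^*$ if $\Omega\neq\emptyset$ and conditions $(A_1)$–$(A_4)$ of Section 3 hold.

The proof in [1] first derives a contraction estimate for $I-\varepsilon S$ and uses it to bound the iterates. It then treats eventually decreasing errors by Xu's lemma [15] and all other errors by Maingé's lemma [10]. Weak cluster points are identified through a lemma from [8].

There are several known ways to shorten arguments of this kind. The lemmas of Saejung and Yotkaew [11] and of He and Yang [7] move the case distinction into a statement about real sequences. A recent lemma with a similar purpose is [3, Lemma 3.1]. The theorems of Aoyama and Kohsaka [2] and of Cegielski [4] move it into a general result on sequences of quasi-nonexpansive mappings. Another device, which we recall from the work of Wang and Xu [14], divides the residual by the step size and absorbs it into the perturbation term of Xu's lemma. In the forms known to us, all these routes still require a proof that the iterates are bounded, followed by a separate convergence result.

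In this paper we prove Anh's theorem without either of these two stages. Let $d_n=\|x^n-x^*\|^2$, let $\eta$ be the modulus of strong monotonicity of $S$, and let $\varepsilon_n$ be the descent step size. Under the hypotheses of [1], we show that for each $r>0$,

$$d_{n+1}\le\max\Big\{r,\ d_n-\frac{\eta r}{2}\,\varepsilon_n\Big\}\quad\text{for all large }n.\tag{1.2}$$

Since $\sum\varepsilon_n=\infty$, convergence follows at once. The key observation is that only the indices violating (1.2) need to be examined. Along those indices a single inequality gives boundedness, vanishing residuals and a contradiction.

Alternatives like (1.2) are classical for the subgradient method [12, Chapter 2]; compare also [17] for hybrid steepest descent. Our estimates for the split step and for Tseng's step are standard as well, and they appear in [1]. Our contribution is the shorter passage from these estimates to strong convergence.

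Section 2 recalls the definitions and explains why (1.1) has a unique solution. Section 3 contains the algorithm, the proof and two corollaries. The algorithm is unchanged, so we refer to [1, Section 4] for numerical experiments.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space, with weak convergence denoted by $\rightharpoonup$. The metric projection $P_C$ onto a nonempty closed convex set $C\subset\mathcal H$ satisfies

$$\langle x-P_C(x),q-P_C(x)\rangle\le0\quad\forall x\in\mathcal H,\ \forall q\in C.\tag{2.1}$$

We write $A^*$ for the adjoint of $A$ and recall that $\|A^*\|=\|A\|$.

**Definition 2.1.** Let $\eta,\kappa>0$ and $\gamma\in[0,1)$. We call $G:\mathcal H\to\mathcal H$

(i) *$\eta$-strongly monotone* if $\langle G(x)-G(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) *$\kappa$-Lipschitz* if $\|G(x)-G(y)\|\le\kappa\|x-y\|$ for all $x,y$;

(iii) *pseudomonotone on $C$* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$ for all $x,y\in C$;

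(iv) *$\gamma$-demicontractive* if $\mathrm{Fix}(G)\ne\emptyset$ and $\|G(x)-p\|^2\le\|x-p\|^2+\gamma\|G(x)-x\|^2$ for all $x\in\mathcal H$ and $p\in\mathrm{Fix}(G)$;

(v) *demi-closed at zero* if $x^n\rightharpoonup x$ and $G(x^n)-x^n\to0$ imply $G(x)=x$.

The following two descriptions are well known. The first is Minty's.

**Lemma 2.1.** *If $F$ is continuous and pseudomonotone on $C$, and $T$ is $\gamma$-demicontractive, then*

$$\mathrm{Sol}(C,F)=\{p\in C:\langle F(z),z-p\rangle\ge0\ \ \forall z\in C\},\tag{2.2}$$

$$\mathrm{Fix}(T)=\{p\in\mathcal H_2:(1-\gamma)\|T(u)-u\|^2\le2\langle T(u)-u,p-u\rangle\ \ \forall u\in\mathcal H_2\}.\tag{2.3}$$

**Proof.** In (2.2), the inclusion $\subset$ is pseudomonotonicity. For the converse, take $z=p+s(q-p)$ with $q\in C$ and $s\in(0,1)$, divide by $s$ and let $s\to0$. In (2.3), the inclusion $\subset$ follows by expanding $\|(T(u)-u)+(u-p)\|^2$ in (iv). For the converse, take $u=p$. ∎

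The inequalities in (2.2) and (2.3) are affine and continuous in $p$, so $\Omega$ is closed and convex. A variational inequality with a strongly monotone Lipschitz mapping has exactly one solution on any nonempty closed convex subset of a Hilbert space [18, Theorem 46.C]. Hence, for such a mapping $S$ and under the hypotheses of Lemma 2.1, problem (1.1) has a unique solution whenever $\Omega\ne\emptyset$.

## 3. The algorithm and convergence analysis

The hypotheses and the algorithm are those of [1].

$(A_1)$: $S$ is $\eta$-strongly monotone and $\kappa$-Lipschitz on $\mathcal H_1$.

$(A_2)$: $F$ is $L$-Lipschitz on $\mathcal H_1$ and pseudomonotone on $C$.

$(A_3)$: If $x^n\rightharpoonup\bar x$ and $y^n\rightharpoonup\bar y$ in $\mathcal H_1$, then $\limsup_{n\to\infty}\langle F(x^n),q-y^n\rangle\le\langle F(\bar x),q-\bar y\rangle$ for every $q$.

$(A_4)$: $T$ is $\gamma$-demicontractive and demi-closed at zero.

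**Algorithm 3.1** (see [1]).

**Step 0.** Fix $x^0\in\mathcal H_1$, $\mu_0>0$, $\mu\in(0,1)$ and $\{\rho_n\}\subset[a,b]\subset(0,1-\gamma)$. Fix also $\{\varepsilon_n\}\subset(0,1)$ with $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. Perform Steps 1–3 for $n=0,1,2,\dots$

**Step 1.** With $u^n=A(x^n)$ and $w^n=T(u^n)-u^n$, put

$$y^n=x^n+\delta_nA^*(w^n),\qquad
\delta_n=\begin{cases}\dfrac{\rho_n\|w^n\|^2}{\|A^*(w^n)\|^2}&\text{if }A^*(w^n)\ne0,\\[2mm]0&\text{otherwise.}\end{cases}$$

**Step 2.** Put

$$z^n=P_C(y^n-\mu_nF(y^n)),\qquad t^n=z^n-\mu_n(F(z^n)-F(y^n)),$$

$$\mu_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|y^n-z^n\|}{\|F(y^n)-F(z^n)\|},\ \mu_n\Big\}&\text{if }F(y^n)\ne F(z^n),\\[2mm]\mu_n&\text{otherwise.}\end{cases}$$

**Step 3.** Put $x^{n+1}=t^n-\varepsilon_nS(t^n)$.

**Theorem 3.1** (Anh [1, Theorem 3.1]). *Let $(A_1)$–$(A_4)$ hold and let $\Omega\ne\emptyset$. Then the iterates $x^n$ of Algorithm 3.1 converge in norm to the unique solution $x^*$ of (1.1).*

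**Proof.** Put

$$d_n=\|x^n-x^*\|^2,\qquad R_n=\|x^n-y^n\|^2+\|y^n-z^n\|^2+\|t^n-x^{n+1}\|^2.$$

**Step 1.** *There is $c>0$ such that, for all large $n$,*

$$(1+\eta\varepsilon_n)d_{n+1}+cR_n\le d_n+2\varepsilon_n\langle S(x^*),x^*-x^{n+1}\rangle.\tag{3.1}$$

We estimate the three moves of an iteration in turn.

*From $x^n$ to $y^n$.* By (2.3) with $u=u^n$ and $p=A(x^*)$,

$$(1-\gamma)\|w^n\|^2\le2\langle A^*(w^n),x^*-x^n\rangle.\tag{3.2}$$

Thus $A^*(w^n)=0$ forces $w^n=0$, so $\rho_n\|w^n\|^2=\delta_n\|A^*(w^n)\|^2$ for every $n$. Since $\|x^n-y^n\|=\delta_n\|A^*(w^n)\|$, it follows that

$$a\|w^n\|\le\|A\|\,\|x^n-y^n\|,\qquad\|x^n-y^n\|^2\le b\,\delta_n\|w^n\|^2.\tag{3.3}$$

Multiplying (3.2) by $\delta_n$ now gives $\frac{1-\gamma}{b}\|x^n-y^n\|^2\le2\langle y^n-x^n,x^*-x^n\rangle$, that is,

$$\|y^n-x^*\|^2+\Big(\frac{1-\gamma}{b}-1\Big)\|x^n-y^n\|^2\le d_n.\tag{3.4}$$

*From $y^n$ to $t^n$.* The sequence $\{\mu_n\}$ is nonincreasing, and it is bounded below by $\min\{\mu_0,\mu/L\}$ because $F$ is $L$-Lipschitz. It therefore has a positive limit, and $\theta_n:=\mu\mu_n/\mu_{n+1}\to\mu$. The rule for $\mu_{n+1}$ gives

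$$\|t^n-z^n\|=\mu_n\|F(y^n)-F(z^n)\|\le\theta_n\|y^n-z^n\|.\tag{3.5}$$

As $y^n-\mu_nF(y^n)-z^n=y^n-t^n-\mu_nF(z^n)$, inequality (2.1) reads

$$\langle y^n-t^n,q-z^n\rangle\le\mu_n\langle F(z^n),q-z^n\rangle\quad\forall q\in C.\tag{3.6}$$

For $q=x^*$ the right side is nonpositive by (2.2), while twice the left side equals

$$\|t^n-x^*\|^2-\|y^n-x^*\|^2+\|y^n-z^n\|^2-\|t^n-z^n\|^2.$$

Hence, by (3.5),

$$\|t^n-x^*\|^2+(1-\theta_n^2)\|y^n-z^n\|^2\le\|y^n-x^*\|^2.\tag{3.7}$$

*From $t^n$ to $x^{n+1}$.* We expand around the new point $x^{n+1}$. Since $t^n-x^{n+1}=\varepsilon_nS(t^n)$,

$$\|t^n-x^*\|^2=d_{n+1}+\|t^n-x^{n+1}\|^2+2\varepsilon_n\langle S(t^n),x^{n+1}-x^*\rangle.$$

Adding and subtracting $S(x^{n+1})$ and using $(A_1)$, we get

$$\begin{aligned}2\langle S(t^n)-S(x^*),x^{n+1}-x^*\rangle&\ge2\eta d_{n+1}-2\kappa\|t^n-x^{n+1}\|\sqrt{d_{n+1}}\\&\ge\eta d_{n+1}-\frac{\kappa^2}{\eta}\|t^n-x^{n+1}\|^2.\end{aligned}$$

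Therefore

$$(1+\eta\varepsilon_n)d_{n+1}+\Big(1-\frac{\kappa^2\varepsilon_n}{\eta}\Big)\|t^n-x^{n+1}\|^2\le\|t^n-x^*\|^2+2\varepsilon_n\langle S(x^*),x^*-x^{n+1}\rangle.\tag{3.8}$$

Add (3.4), (3.7) and (3.8). The coefficients of the three terms of $R_n$ have the positive limits $\frac{1-\gamma}{b}-1$, $1-\mu^2$ and $1$, which proves (3.1).

**Step 2.** *For every $r>0$ there is $N$ such that*

$$d_{n+1}\le\max\Big\{r,\ d_n-\frac{\eta r}{2}\,\varepsilon_n\Big\}\quad\forall n\ge N.\tag{3.9}$$

Otherwise there is an infinite set $J$ of indices at which (3.1) holds and the inequality in (3.9) fails. For $n\in J$ we have $d_{n+1}>r$ and

$$d_n<d_{n+1}+\frac{\eta r}{2}\,\varepsilon_n<\Big(1+\frac{\eta\varepsilon_n}{2}\Big)d_{n+1}.$$

Substituting this into (3.1) and dividing by $\varepsilon_n$ yields

$$\frac\eta2\,d_{n+1}+\frac{cR_n}{\varepsilon_n}\le2\langle S(x^*),x^*-x^{n+1}\rangle\quad\forall n\in J.\tag{3.10}$$

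The right side is at most $2\|S(x^*)\|\sqrt{d_{n+1}}$. So $d_{n+1}$ is bounded on $J$, and then so is $R_n/\varepsilon_n$. In particular, $R_n\to0$ along $J$. Together with (3.5), this shows that the mutual distances of $x^n,y^n,z^n,t^n,x^{n+1}$ tend to zero along $J$. After passing to an infinite subset of $J$, these five bounded sequences converge weakly to one point $\bar x$. All limits in the rest of this step are taken along that subset.

We check that $\bar x\in\Omega$. We have $u^n\rightharpoonup A(\bar x)$, and $w^n\to0$ by (3.3), so $A(\bar x)\in\mathrm{Fix}(T)$ by $(A_4)$. Also $\bar x\in C$, since $z^n\in C$ and $C$ is weakly closed. Finally, for $q\in C$, condition $(A_3)$, inequality (3.6) and $\inf_n\mu_n>0$ give

$$\langle F(\bar x),q-\bar x\rangle\ge\limsup\,\langle F(z^n),q-z^n\rangle\ge\lim\frac{\langle y^n-t^n,q-z^n\rangle}{\mu_n}=0.$$

Thus $\bar x\in\Omega$. But (3.10) and $d_{n+1}>r$ imply $\langle S(x^*),x^*-\bar x\rangle\ge\eta r/4>0$, which contradicts (1.1).

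**Step 3.** *The sequence $\{x^n\}$ converges to $x^*$.*

Fix $r>0$. Iterating (3.9) gives

$$d_n\le\max\Big\{r,\ d_N-\frac{\eta r}{2}\sum_{k=N}^{n-1}\varepsilon_k\Big\}\quad\forall n>N.$$

The series diverges, so $d_n\le r$ for all large $n$. As $r$ was arbitrary, $d_n\to0$. ∎

**Remark 3.1.** The proof saves work in three places.

i) Boundedness is needed only on $J$, where it is read off from (3.10). The contraction estimate and the inductive bound in [1, Steps 5 and 6] disappear, along with their auxiliary constants.

ii) The two cases of [1, Step 7] disappear, together with the lemmas of Xu and Maingé. They are not moved into a result such as those of [2, 4, 7, 11]. Step 3 is the entire argument about real sequences.

iii) Inequality (3.6) gives both Tseng's estimate (3.7) and the inclusion $\bar x\in\mathrm{Sol}(C,F)$, so the lemma from [8] is not needed.

**Remark 3.2.** Condition $(A_3)$ was used only for $q\in C$ and with both sequences equal to one sequence in $C$. If $F$ is monotone on $C$, the usual Minty argument removes it altogether. Indeed, we then have $\langle F(q),q-z^n\rangle\ge\langle F(z^n),q-z^n\rangle$, so (3.6) gives $\langle F(q),q-\bar x\rangle\ge0$ for all $q\in C$, and (2.2) applies.

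The two special cases treated in [1] follow directly. The first concerns the split feasibility problem.

**Corollary 3.1.** *Let $(A_1)$ hold, let $Q\subset\mathcal H_2$ be closed and convex, and suppose that $\Omega=C\cap A^{-1}(Q)$ is nonempty. Take $\varepsilon_n$, $w^n$ and $\delta_n$ as in Algorithm 3.1, with $T=P_Q$ and $\gamma=0$. Then, for any $x^0$, the iteration*

$$z^n=P_C(x^n+\delta_nA^*(w^n)),\qquad x^{n+1}=z^n-\varepsilon_nS(z^n)$$

*converges in norm to the unique solution of (1.1).*

**Proof.** The mapping $P_Q$ is nonexpansive with fixed point set $Q$, hence $0$-demicontractive. It is demi-closed at zero because $Q$ is weakly closed. Apply Theorem 3.1 with $F=0$. ∎

The second concerns a variational inequality over the solution set of another one.

**Corollary 3.2.** *Let $(A_1)$–$(A_3)$ hold and suppose that $\Omega=\mathrm{Sol}(C,F)$ is nonempty. Then Algorithm 3.1, with its Step 1 replaced by $y^n=x^n$, converges in norm to the unique solution of (1.1).*

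**Proof.** Apply Theorem 3.1 with $\mathcal H_2=\mathcal H_1$ and $A=T=I$. ∎

## 4. Conclusion

We have reproved Anh's strong convergence theorem with its original hypotheses and its full range of parameters. Beyond elementary Hilbert space facts, the only result quoted is the classical existence and uniqueness theorem that defines $x^*$. Convergence follows from inequality (3.1), one weak cluster point and the divergence of $\sum\varepsilon_n$.
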